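# A Sharp Threshold for Treating Decorrelated Data as an Unconfounded Gaussian Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting out the leading principal components is a standard response to dense hidden confounding. This paper asks when the projected data can be treated as an unconfounded sample by all procedures at once. We assume Gaussian errors, independent Gaussian loadings, and a fixed number of strong confounders with a bounded effect on the response. The idiosyncratic covariance is well conditioned and has a limiting spectrum, the regression vector is arbitrary, and probabilities are averaged over the loadings. Let $n/p\to\gamma$. The answer is governed by a number $\kappa\ge1$, the largest eigenvalue of an explicit $3\times3$ matrix built from that spectrum. The decorrelated sample is contiguous to an unconfounded one if $\gamma\kappa<1$, and asymptotically singular to it if $\gamma\kappa>1$. Their total variation distance vanishes exactly when $\gamma=0$. Below the threshold, every guarantee that holds with probability tending to one for unconfounded regression therefore survives confounding. In particular, if the idiosyncratic covariance is known and the number of discoveries diverges, knockoffs control the false discovery proportion without any sparsity condition. We also find the threshold for a randomized version of the projection. Finally, for a nondegenerate spectrum and large $\gamma$, no preprocessing that lacks the eigenvectors of the covariance can always return a contiguous sample of the same size.

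## 1 Introduction

Unrecorded variables such as batch, site or ancestry often influence a response together with most of its predictors. A common model for this situation is

$$
Y=X\beta+H\phi+\xi,\qquad X=H\Psi+E. \tag{1}
$$

Here $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ are observed, while the confounders $H\in\mathbb R^{n\times q}$ are not.

Sun, Ma and Xia (2022) test the hypotheses $\beta_j=0$ simultaneously in this model. Their first step multiplies the data by the decorrelating projection

$$
F_{\rm dc}=I_n-UU^\top,
$$

where $U$ contains the top $q$ left singular vectors of $X$. They show that $F_{\rm dc}X$ is entrywise close to $E$. On this approximation they rebuild the theory of the node-wise Lasso, debiasing and false discovery rate (FDR) control.

If $H$ were observed and the errors were Gaussian, no rebuilding would be needed. Projecting out $H$ would leave exactly $n-q$ observations from the ordinary model $Y=E\beta+\xi$. This suggests the question studied here:

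> When does $F_{\rm dc}$ also produce data that can be treated as $n-q$ unconfounded observations, whatever analysis comes next?

We formalize this through contiguity: every event that is asymptotically negligible without confounding should remain negligible after decorrelating.

### 1.1 Connections to Existing Works

For model (1), Ćevid et al. (2020) analyze the Lasso after a spectral transformation, and Guo et al. (2022) construct confidence intervals for one coefficient. The asymptotic FDR theorem of Sun et al. (2022) requires a sparse precision matrix for $E$ and $q\|\beta\|_0=o(\sqrt n/\log^{3/2}p)$. In related settings, Fan et al. (2020) construct knockoffs for factor designs, Li and Sur (2023) debias principal component regression for right-rotationally invariant designs, and Liao et al. (2026) study inference with an overestimated number of factors. These works analyze particular procedures. We are not aware of a published contiguity threshold for the decorrelated sample under a general idiosyncratic covariance.

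Our proofs are closest to the literature on spike detection. Onatski et al. (2013) establish contiguity below the spectral threshold for a spike in white noise. Perry et al. (2018) use conditional second moments and allow negative spikes. When $q=1$ and $E$ is isotropic, the projected design in our intermediate model is their spiked Wishart model with spike $-1$.

For additive spikes in noise with a variance profile, thresholds given by the norm of a nonnegative kernel appear in Guionnet et al. (2022) and De and Kunisky (2025); see also Behne and Reeves (2022). Our threshold has this form, and the proof of Lemma 1 is modelled on the analysis of Gaussian-prior fixed point equations in that literature. Above the threshold we use cycle counts, following Mossel et al. (2015) and Banerjee and Ma (2018).

### 1.2 Challenges of Anisotropy

To first order, decorrelating deletes from each row of $E$ its component along the loadings. For isotropic errors this only removes variance. In general, the deleted component is correlated with the remaining ones. After whitening, each confounder then leaves both a zero eigenvalue and an inflated eigenvalue in the covariance, and their directions are functions of the same random vector. The inflated eigenvalue may be large enough to defeat the usual second moment calculation. In addition, the projection is estimated from the data to which it is applied.

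### 1.3 Our Contributions

First, under Assumptions 1–3 below, we determine the contiguity threshold for decorrelating, leaving only the critical value undecided. The same theorem covers a randomized transformation that puts independent noise back into the deleted directions. For concentrated spectra, this transformation works well beyond $n=p$.

Second, we show that a finite threshold is unavoidable when the limiting spectrum is nondegenerate, the eigenvectors are unknown, and $n-q$ rows are to be retained.

Third, we obtain false discovery guarantees below the threshold. With a known idiosyncratic covariance, they need no sparsity of $\beta$ or of the precision matrix.

Our distributional assumptions are stronger than those of Sun et al. (2022), who allow sub-Gaussian errors, deterministic loadings and slowly growing $q$. In exchange, the conclusion applies to every procedure and every $\beta$.

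### 1.4 Outline of the Paper

Section 2 gives the assumptions and the transformation. Section 3 derives the threshold in three steps and compares it with the limit for arbitrary preprocessing. Section 4 treats simultaneous inference. All proofs are in the supplement that follows.

## 2 Model and Algorithm

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and ${\rm TV}$ for total variation distance. The notation $\mathbb P_n\lhd\mathbb Q_n$ means that $\mathbb Q_n(A_n)\to0$ implies $\mathbb P_n(A_n)\to0$. This relation is transitive, and it is preserved when the same randomized map is applied to both laws. Positive constants $c,C$ may change between occurrences. Throughout, $m=n-q$.

### 2.1 Model Description

Fix a constant $C_0>1$.

**Assumption 1.** The rows of $E$ are independent $N(0,\Sigma)$. The eigenvalues $s_1\le\dots\le s_p$ of $\Sigma$ lie in $[C_0^{-1},C_0]$, and their empirical distribution converges weakly to $\mu$.

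**Assumption 2.** The number $q\ge1$ is fixed and known. The matrix $H$ is deterministic, with singular values $r_1,\dots,r_q\in[C_0^{-1}\sqrt n,C_0\sqrt n]$. The entries of $\Psi$ are independent $N(0,1)$.

**Assumption 3.** We have $\xi\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and $\|\phi\|\le C_0\sigma$. The variables $\Psi,E,\xi$ are independent. As $n\to\infty$, $n/p\to\gamma\in[0,\infty)$.

No condition is placed on $\beta$. All probabilities include the randomness of $\Psi$.

### 2.2 Outline of the Algorithm

**Algorithm 1 (Decorrelating with optional refilling).** The inputs are $X$, $Y$ and a fixed number $a\ge0$.

1. Compute the top $q$ left singular vectors $U$ of $X$ and the diagonal matrix $D$ of the corresponding singular values.
2. Draw a uniformly random orthonormal basis $U_\perp\in\mathbb R^{n\times m}$ of the range of $F_{\rm dc}$. Draw an independent standard Gaussian matrix $Z\in\mathbb R^{m\times q}$.
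3. Return $(A_aX,A_aY)$, where $A_a=U_\perp^\top+\sqrt a\,ZD^{-1}U^\top$.

For $a=0$, the output is $(F_{\rm dc}X,F_{\rm dc}Y)$ written in an orthonormal basis. For $a>0$, the deleted directions of the design are refilled with noise of variance $a$. The algorithm does not use $\Sigma$.

Let $\mathbb P_n$ be the law of the output. Let $\mathbb Q_n$ be the law of the unconfounded sample $(E_0,E_0\beta+\xi_0)$, where $E_0$ has $m$ independent $N(0,\Sigma)$ rows and $\xi_0\sim N(0,\sigma^2I_m)$ is independent of $E_0$.

## 3 Distribution of the Decorrelated Sample

Put $\bar s=\int s\,d\mu$ and $\tau=\bar s+a$, and define

$$
k_a(s,t)=\frac{\tau-s-t}{\sqrt{st}}.
$$

Let $\mathcal K_a$ be the integral operator on $L^2(\mu)$ with kernel $k_a(s,t)^2$, and set $\kappa_a=\|\mathcal K_a\|$. With $g(s)=(s,1,1/s)^\top$,

$$
k_a(s,t)^2=g(s)^\top\Gamma g(t),\qquad 
\Gamma=\begin{pmatrix}0&0&1\\0&2&-2\tau\\1&-2\tau&\tau^2\end{pmatrix}.
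$$

Since the kernel is nonnegative, the norm is the largest eigenvalue. Hence

$$
\kappa_a=\lambda_{\max}\Big(\Gamma\int gg^\top d\mu\Big). \tag{2}
$$

Testing $\mathcal K_0$ on the constant function gives

$$
\kappa_0\ge1+\Big(\bar s\int s^{-1}d\mu-1\Big)^2. \tag{3}
$$

In particular $\kappa_0\ge1$, with equality exactly when $\mu$ is a point mass.

### 3.1 Step 1: Replacing the Estimated Projection

Let $T\in\mathbb R^{q\times p}$ have independent rows $T_i\sim N(0,r_i^2I+\Sigma)$, and take $T,E_0,Z$ independent. Define

$$
V=T^\top(TT^\top)^{-1/2},\qquad \Pi=VV^\top,\qquad X^*=E_0(I-\Pi)+\sqrt a\,ZV^\top. \tag{4}
$$

In this intermediate model, the deleted directions are independent of $E_0$.

**Proposition 1.** Under Assumptions 1–3, $\mathbb P_n$ is within $o(1)$ in total variation of the law of

$$
\big(OX^*,\;O(X^*\beta+b+\xi_0)\big).
$$

Here $b$ is a random vector with $\|b\|=O_P(\sigma\sqrt{n/p})$, the noise $\xi_0\sim N(0,\sigma^2I_m)$ is independent of $(X^*,b)$, and $O$ is an independent Haar orthogonal matrix.

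### 3.2 Step 2: Bounding the Likelihood Ratio

Let $h(x)=x-\log(1+x)$ for $x>-1$, applied to symmetric matrices through their eigenvalues. The next inequality is what makes the threshold sharp. It places no restriction on the positive eigenvalues of $\bar M$.

**Lemma 1.** Let $w_1,\dots,w_J>0$ and let $(k_{ll'})$ be symmetric. Suppose that $\bar M=(\sqrt{w_lw_{l'}}\,k_{ll'})\succeq-I$, and let $\bar\kappa$ be the norm of $(\sqrt{w_lw_{l'}}\,k_{ll'}^2)$. For every diagonal matrix $\rho$ with entries $\rho_l\in[0,1)$,

$$
\operatorname{tr}(\bar M\rho\bar M\rho)+\operatorname{tr}h(\rho\bar M\rho)\le-\bar\kappa\sum_lw_l\log(1-\rho_l^2).
$$

The left side bounds the gain in a conditional second moment when two candidate loading vectors overlap. The sum on the right is the large deviation cost of that overlap.

**Proposition 2.** Under Assumptions 1–3, if $\gamma\kappa_a<1$, the law of $X^*$ is contiguous to that of $E_0$. If $\gamma=0$, their total variation distance tends to zero.

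### 3.3 Step 3: Constructing a Distinguishing Statistic

Given an $m\times p$ design, express it in an eigenbasis of $\Sigma$ and whiten it to obtain $G$. Let $k_{ij}$ denote $k_a(s_i,s_j)$ with $\bar s$ replaced by $\operatorname{tr}\Sigma/p$. For even $\ell\ge4$, define

$$
\mathcal C_\ell=\frac1{(m)_\ell}\sum_{\substack{i_1,\dots,i_\ell\\ \rm distinct}}\ \sum_{\substack{j_1,\dots,j_\ell\\ \rm distinct}}\ \prod_{u=1}^{\ell}k_{j_uj_{u+1}}G_{i_uj_u}G_{i_uj_{u+1}},
$$

where $j_{\ell+1}=j_1$ and $(m)_\ell=m(m-1)\cdots(m-\ell+1)$. Put $t_\ell=\operatorname{tr}\mathcal K_a^\ell\ge\kappa_a^\ell$.

**Proposition 3.** Suppose Assumptions 1–3 hold with $\gamma>0$, and fix $\ell$. For the design $E_0$, the statistic $\mathcal C_\ell$ has mean zero and variance tending to $2\ell\gamma^{-\ell}t_\ell$. For the design $X^*$,

$$
\mathbb E(\mathcal C_\ell\mid T)\xrightarrow{P}qt_\ell,\qquad \operatorname{Var}(\mathcal C_\ell\mid T)\xrightarrow{P}2\ell\gamma^{-\ell}t_\ell .
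$$

### 3.4 Theoretical Properties

The three steps give the main result.

**Theorem 1.** Under Assumptions 1–3, the following hold for every fixed $a\ge0$ and every sequence $\beta$.

1. If $\gamma\kappa_a<1$, then $\mathbb P_n\lhd\mathbb Q_n$.
2. If $\gamma\kappa_a>1$, then ${\rm TV}(\mathbb P_n,\mathbb Q_n)\to1$.
3. If $\gamma=0$, then ${\rm TV}(\mathbb P_n,\mathbb Q_n)\to0$. If $\gamma\kappa_a>0$, then $\liminf{\rm TV}(\mathbb P_n,\mathbb Q_n)>0$.

**Remark 1.** For ordinary decorrelating, the critical value of $n/p$ is $1$ when $\Sigma=I$. By (3), it is strictly smaller for every nondegenerate $\mu$. For example, $\Sigma_{ij}=2^{-|i-j|}$ has

$$
\bar s=1,\qquad \int s^2d\mu=\int s^{-1}d\mu=\tfrac53,\qquad \int s^{-2}d\mu=\tfrac{11}3 .
$$

By (2), $3\kappa_0$ is then the largest root of $z^3-3z^2-14z+8$, and the critical value is about $0.56$.

**Remark 2.** Part 2 says that some event of probability $o(1)$ without confounding has probability $1-o(1)$ after decorrelating. It does not say that a given procedure fails. Above the threshold, validity needs an argument specific to the procedure, such as that of Sun et al. (2022).

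**Remark 3.** If $\mathbb P_n(A_n)\to0$, then $\mathbb P_n(A_n\mid\Psi)\to0$ in probability. Each transferred guarantee thus holds for most loading matrices. Also, part 1 holds along every admissible sequence of matrices $H$. By conditioning, it extends to an independent random $H$ that satisfies Assumption 2 with probability tending to one.

### 3.5 Comparisons of the Methods

Refilling can raise the threshold considerably. If $\mu$ puts equal mass on $0.9$ and $1.1$, then $1/\kappa_0\approx0.99$, whereas $1/\kappa_1=40.5$.

In general, let $\nu^2$ and $\nu_4$ be the second and fourth central moments of $\mu$. The pointwise bound $k_{\bar s}(s,t)^2\le2C_0^2\{(s-\bar s)^2+(t-\bar s)^2\}$ gives

$$
\kappa_{\bar s}\le4C_0^2\sqrt{\nu_4}. \tag{5}
$$

The next result limits what any other transformation can achieve.

**Theorem 2.** Fix eigenvalues as in Assumption 1, with $\nu>0$, and let $n/p\to\gamma>9C_0^2/\nu^2$. In (1), let $q\ge1$ be fixed, let $\beta=0$ and $\phi=0$, and let $H$ and $\Psi$ be standard Gaussian, with $H,\Psi,E,\xi$ independent. Consider any sequence of randomized maps from $(X,Y)$ to $\mathbb R^{m\times p}$; the maps may depend on the eigenvalues. There is a sequence of matrices $\Sigma$ with these eigenvalues for which the law of the output is not contiguous to that of $E_0$.

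Thus, for fixed $C_0$ and bounded kurtosis $\nu_4/\nu^4$, the largest ratio $n/p$ attainable without knowing the eigenvectors is of order $\nu^{-2}$. By (5), Algorithm 1 with $a=\bar s$ attains this order.

## 4 Simultaneous Inference

Consider a procedure for testing $\beta_j=0$, $j=1,\dots,p$. Let $R$ be its number of rejections. Let FDP be the number of false rejections divided by $R\vee1$, and let ${\rm FDR}=\mathbb E\,{\rm FDP}$.

### 4.1 Transfer of Asymptotic Guarantees

**Corollary 1.** Suppose Assumptions 1–3 hold and $\gamma\kappa_a<1$. If a possibly randomized procedure satisfies ${\rm FDP}\le\alpha+o_P(1)$ under $\mathbb Q_n$, then after Algorithm 1 it satisfies

$$
{\rm FDP}\le\alpha+o_P(1),\qquad \limsup{\rm FDR}\le\alpha.
$$

If its true positive proportion, or the loss of an estimator, converges in probability to a constant under $\mathbb Q_n$, then it has the same limit under $\mathbb P_n$.

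In the same way, high-probability descriptions of the Lasso with Gaussian design apply to the decorrelated data under their original hypotheses. These include results with sparsity proportional to $n$ (Celentano et al., 2023).

### 4.2 False Discovery Control without Sparsity

Suppose that $\Sigma$ is known. Apply the model-X knockoff+ filter of Candès et al. (2018) at level $\alpha\in(0,1)$ to the output of Algorithm 1, treating the rows of the design as $N(0,\Sigma)$. Any valid knockoff statistics may be used.

**Corollary 2.** Suppose Assumptions 1–3 hold and $\gamma\kappa_a<1$. For every sequence $\beta$, every $\epsilon>0$ and every $R_n\to\infty$,

$$
\mathbb P({\rm FDP}>\alpha+\epsilon,\ R\ge R_n)\to0.
$$

If $\gamma=0$, then ${\rm FDR}\le\alpha+o(1)$, whatever the number of rejections.

## Supplement: Proofs

### A Proof of Proposition 1

Rotating the observations does not change the law of the output. A right rotation of $H$ can be absorbed into $\Psi$ and $\phi$. We may therefore take $H=\binom{\mathsf R}{0}$ with $\mathsf R=\operatorname{diag}(r_i)$. Then $X=\binom{X_1}{X_2}$ has the law of $\binom{T}{E_0}$, with density

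$$
f(X)\propto\exp\Big\{-\frac12\sum_{i=1}^qX_{1,i}\Omega_iX_{1,i}^\top-\frac12\operatorname{tr}(X_2\Sigma^{-1}X_2^\top)\Big\},\qquad\Omega_i=(r_i^2I+\Sigma)^{-1}.
$$

**Two coordinate systems.** Consider triples $(T,K,W)$ of sizes $q\times p$, $m\times q$ and $m\times p$, with $\operatorname{rank}T=q$ and $WT^\top=0$. Use Lebesgue measure in $T$ and $K$ and, given $T$, on the subspace of admissible $W$. Put

$$
S_1=(I+K^\top K)^{-1/2},\quad S_2=(I+KK^\top)^{-1/2},\quad O_K=\begin{pmatrix}S_1&-S_1K^\top\\S_2K&S_2\end{pmatrix}.
$$

The matrix $O_K$ is orthogonal. Define

$$
\Theta_0(T,K,W)=\binom{T}{KT+W},\qquad 
\Theta_1(T,K,W)=O_K\binom TW=\binom{S_1(T-K^\top W)}{S_2(KT+W)}.
$$

Let $x_i$ and $y_j$ be the eigenvalues of $TT^\top$ and $WW^\top$.

The map $\Theta_0$ is a bijection onto a set of full measure, with Jacobian $\det(TT^\top)^{m/2}$. The restriction of $\Theta_1$ to $\mathcal D=\{\min x_i>\max y_j\}$ is also a bijection onto a set of full measure. Indeed, $K$ is determined by requiring the columns of $\binom IK$ to span the top left singular space of $X$. The Jacobian of $\Theta_1$ is

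$$
\det(TT^\top)^{m/2}\det(I+K^\top K)^{-n/2}\prod_{i,j}(1-y_j/x_i). \tag{6}
$$

To verify (6), first take $K=0$. Then $\dot X_1=\dot T-\dot K^\top W$ and $\dot X_2=\dot KT+\dot W$, while the constraint gives $\dot WT^\top=-W\dot T^\top$. Hence $\dot X_2(I-\Pi)=\dot W(I-\Pi)$ and

$$
\dot X_2T^\top(TT^\top)^{-1}=\dot K-WW^\top\dot K(TT^\top)^{-1}-W\dot X_1^\top(TT^\top)^{-1}.
$$

In the variables $(\dot X_1,\dot K,\dot W(I-\Pi))$ this system is block triangular, which gives (6) at $K=0$.

For general $K$, multiply the differential by $O_K^\top$. The skew-symmetric matrix $O_K^\top\dot O_K$ has lower left block $S_2\dot KS_1$, and the map $\dot K\mapsto S_2\dot KS_1$ has determinant $\det(I+K^\top K)^{-n/2}$. The diagonal blocks rotate $T$ and $W$ separately, so they are absorbed into $(\dot T,\dot W)$ by a shear. This proves (6).

The density of $\Theta_1^{-1}(X)$ relative to that of $\Theta_0^{-1}(X)$ is therefore

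$$
\mathcal R=\mathbf 1_{\mathcal D}\,\frac{f\circ\Theta_1}{f\circ\Theta_0}\,\det(I+K^\top K)^{-n/2}\prod_{i,j}(1-y_j/x_i).
$$

**The density ratio tends to one.** Under the law of $\Theta_0^{-1}(X)$, we have $K=E_0V(TT^\top)^{-1/2}$ and $W=E_0(I-\Pi)$. By the law of large numbers,

$$
p^{-1}\mathsf R^{-1}TT^\top\mathsf R^{-1}\to I,\qquad m^{-1}V^\top E_0^\top E_0V\to\bar sI,\qquad \|W\|_F^2/(mp)\to\bar s
$$

in probability. Thus each $x_i$ is of order $np$, and $\|K\|=O_P(p^{-1/2})$. Also $\|W\|\le\|E_0\|=O_P(\sqrt p)$, so $\mathcal D$ has probability tending to one. There are four contributions to $\log\mathcal R$.

(a) The product contributes

$$
-\|W\|_F^2\operatorname{tr}(TT^\top)^{-1}+O_P(1/n)=-p\|K\|_F^2+o_P(1).
$$

(b) The determinant contributes $-\frac n2\|K\|_F^2+o_P(1)$.

(c) With $G=E_0\Sigma^{-1/2}$, the second block of $f$ contributes $\frac12\operatorname{tr}(S_1^2K^\top GG^\top K)$. Given $T$, split $G$ into its $q$ coordinates $G_1$ along the range of $\Sigma^{1/2}V$ and its other coordinates $G_2$. Then $K$ equals $G_1$ times a fixed matrix and is independent of $G_2$. Since $G_1^\top G_1/m\to I$, the contribution is $\frac12(m+p)\|K\|_F^2+o_P(1)$.

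(d) The first block is displaced by $(S_1-I)T-S_1K^\top W$, which has norm $O_P(1)$. As $\|\Omega_i\|=O(1/n)$, the term quadratic in this displacement is negligible. For the linear term, use $WT^\top=0$ and $\|\Omega_i-r_i^{-2}I\|=O(n^{-2})$. Conditioning on $T$ gives

$$
\|K^\top W\Omega_iT_i^\top\|=O_P\big(p^{-1/2}\cdot\sqrt n\cdot n^{-2}\sqrt{np}\big)=O_P(1/n).
$$

Moreover, $p^{-1}T\Omega_iT_i^\top$ converges to the $i$th coordinate vector. The contribution is thus $-p\operatorname{tr}(S_1-I)+o_P(1)=\frac p2\|K\|_F^2+o_P(1)$.

The four terms sum to $-\frac q2\|K\|_F^2+o_P(1)=o_P(1)$. The total variation distance between the two laws of $(T,K,W)$ equals $\mathbb E(1-\mathcal R)_+$, so it tends to zero.

**The output.** In the coordinates $\Theta_1$, take $U_\perp$ to be the last $m$ columns of $O_K$. Its random rotation can be applied at the end, because the law of $Z$ is rotation invariant. Write $O_K^\top\xi=\binom{\xi_1}{\xi_0}$. These two Gaussian vectors are independent of each other and of $X$. After a right rotation of $Z$,

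$$
A_aX=W+\sqrt a\,ZV^\top,\qquad A_a(Y-X\beta)=\xi_0+b,
$$

where

$$
b=-S_2K\mathsf R\phi+\sqrt a\,Z(TT^\top)^{-1/2}(S_1\mathsf R\phi+\xi_1).
$$

Replace the law of $(T,K,W)$ by that of $\Theta_0^{-1}(X)$, at a cost of $o(1)$. The design becomes (4), and the preceding estimates give $\|b\|=O_P(\sigma\sqrt{n/p})$. ∎

### B Proofs of Lemma 1 and Proposition 2

#### B.1 Proof of Lemma 1

By the definition of $\bar\kappa$,

$$
\operatorname{tr}(\bar M\rho\bar M\rho)=\sum_{l,l'}w_lw_{l'}k_{ll'}^2\rho_l\rho_{l'}\le\bar\kappa\sum_lw_l\rho_l^2.
$$

It remains to prove $\operatorname{tr}h(\rho\bar M\rho)\le\bar\kappa\sum_lw_lh(-\rho_l^2)$.

Fix $t\in(0,1)$ and $\kappa'>\bar\kappa$, and put $N=t\bar M$. For $x\in[0,1)^J$ and $D_x=\operatorname{diag}(x)$, let

$$
\Phi(x)=\operatorname{tr}(ND_x)-\log\det(I+ND_x)-\kappa'\sum_lw_lh(-x_l).
$$

The first two terms are bounded, since $I+D_x^{1/2}ND_x^{1/2}\succeq(1-t)I$. The last tends to $-\infty$ as any $x_l\uparrow1$. So $\Phi$ attains its maximum.

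Write $f_l=x_l/(1-x_l)$. Using $I+D_x^{1/2}ND_x^{1/2}\succeq I-D_x$, we obtain

$$
\begin{aligned}
\partial_l\Phi&=\big[ND_x^{1/2}(I+D_x^{1/2}ND_x^{1/2})^{-1}D_x^{1/2}N\big]_{ll}-\kappa'w_lf_l\\
&\le\sum_{l'}\bar M_{ll'}^2f_{l'}-\kappa'w_lf_l .
\end{aligned}
$$

At a maximizer, $f_l\,\partial_l\Phi=0$ for every $l$. Summing gives $0\le(\bar\kappa-\kappa')\sum_lw_lf_l^2$. Hence the maximizer is zero and $\Phi\le0$. Set $x_l=\rho_l^2$, and let $t\uparrow1$ and $\kappa'\downarrow\bar\kappa$. ∎

#### B.2 Proof of Proposition 2 for one direction

Let $v\sim N(0,I+\epsilon_n\Sigma)$ with $0\le\epsilon_n\to0$, and put $u=v/\|v\|$. We first prove both conclusions for a design whose rows, given $v$, are independent centered Gaussians with covariance

$$
(I-uu^\top)\Sigma(I-uu^\top)+auu^\top.
$$

Take $\Sigma$ diagonal. The whitened design $G$ has conditional row covariance $I+M(v)$, where

$$
M(v)_{ij}=u_iu_j\frac{u^\top\Sigma u+a-s_i-s_j}{\sqrt{s_is_j}}. \tag{7}
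$$

Equivalently, $M(v)=F\,\Xi\,F^\top$ with

$$
F=p^{-1/2}(\Sigma^{1/2}v,\ \Sigma^{-1/2}v),\qquad \Xi=\frac p{\|v\|^2}\begin{pmatrix}0&-1\\-1&u^\top\Sigma u+a\end{pmatrix}. \tag{8}
$$

Thus $M(v)$ has rank at most two and bounded norm. For every $x$,

$$
x^\top(I+M(v))x\ge\|x-\Sigma^{1/2}u\,(u^\top\Sigma^{-1/2}x)\|^2 .
$$

It follows that

$$
M(v)\succeq-ee^\top,\qquad e=\Sigma^{1/2}v/\|\Sigma^{1/2}v\|. \tag{9}
$$

If $a>0$, we also have $I+M(v)\succeq cI$.

**Blocks.** Fix a large integer $J$, to be chosen last. The constants $c,C$ below do not depend on $J$, and all $o(1)$ terms refer to $n\to\infty$ with $J$ fixed.

Split $\{1,\dots,p\}$ into consecutive blocks $I_l$ of sizes $p_l=p/J+O(1)$. Let $w_l=p_l/p$, and let $\bar s_l$ be the average eigenvalue in block $l$. Define $\bar M$ and $\bar\kappa$ as in Lemma 1, with

$$
k_{ll'}=\frac{\operatorname{tr}\Sigma/p+a-\bar s_l-\bar s_{l'}}{\sqrt{\bar s_l\bar s_{l'}}}.
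$$

This $\bar M$ is (7) for the covariance $\operatorname{diag}(\bar s_l)$ and the unit vector $(\sqrt{w_l})$. So $\bar M\succeq-I$ and $\operatorname{rank}\bar M\le2$.

The eigenvalues are ordered, so their ranges within the blocks sum to at most $C_0$. Replacing them by block averages changes the moments in (2) by $O(1/J)$. Hence $\limsup_n|\bar\kappa-\kappa_a|\to0$ as $J\to\infty$.

Let $\delta_n\to0$ slowly enough, and let $\mathcal T$ be the set of $v$ such that

$$
\Big|p^{-1}\sum_{i\in I_l}s_i^j(v_i^2-1)\Big|\le\delta_n\qquad(1\le l\le J,\ j=-2,\dots,2).
$$

Then $\mathbb P(v\in\mathcal T)\to1$. Let $U_v$ be the $p\times J$ matrix whose columns are the normalized restrictions of $v$ to the blocks. Comparing entries, and using the bound on the ranges, gives for large $n$

$$
\|M(v)-U_v\bar MU_v^\top\|_F\le CJ^{-1/2}\qquad(v\in\mathcal T). \tag{10}
$$

Let $\mathcal V_l$ be the span of the restrictions of $v$, $\Sigma^{1/2}v$ and $\Sigma^{-1/2}v$ to $I_l$. Let $B=B(v)$ be an orthonormal basis of $\bigoplus_l\mathcal V_l$. It has $d\le3J$ columns, and its range contains the range of $M(v)$.

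**A conditional second moment.** To avoid singular laws, temporarily replace $M(v)$ by $tM(v)$ with $0<t<1$. Let $L_v(G)$ be the resulting conditional density relative to the standard Gaussian law $P_0$. Write $M=M(v)$ and $\hat S=B^\top G^\top GB/m$, and set

$$
\mathcal E=\{v\in\mathcal T,\ \|\hat S-I-tB^\top MB\|\le\delta_n\},\qquad \tilde L=\mathbb E_v[L_v\mathbf 1_{\mathcal E}].
$$

Under the joint law of $(v,G)$, the event $\mathcal E$ has probability $1-o(1)$, uniformly in $t$.

Let $v'$ be an independent copy of $v$, and mark its associated quantities with primes. Put $N=B^\top M'B$. Given $v$, the variable $L_v\mathbf 1_{\mathcal E}$ is a function of $GB$, and

$$
\mathbb E_0(L_{v'}\mid GB)=\det(I+tN)^{-m/2}\exp\Big\{\frac m2\operatorname{tr}\big[\hat S\{I-(I+tN)^{-1}\}\big]\Big\}.
$$

Now use $I-(I+tN)^{-1}\preceq tN$ and $h(tx)\le h(x)$. On $\mathcal E$, the last display is at most $e^{m\mathcal H/2}$, where

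$$
\mathcal H=\{\operatorname{tr}(MM')\}_++\operatorname{tr}h(N)+2\delta_n\|N\|.
$$

Consequently,

$$
\mathbb E_0\tilde L^2\le\mathcal I_n:=\sup_{v\in\mathcal T}\mathbb E_{v'}\big[e^{m\mathcal H/2}\mathbf 1_{\mathcal T}(v')\big].
$$

By the Cauchy–Schwarz inequality, the mixture law $P_t$ of $G$ satisfies

$$
P_t(A)\le\{\mathcal I_nP_0(A)\}^{1/2}+o(1),\qquad P_t(A)\le P_0(A)+\{\mathcal I_n-1+o(1)\}^{1/2}+o(1),
$$

uniformly in $A$ and $t$. For fixed $n$, $P_t$ converges weakly to $P_1$ as $t\uparrow1$. Both bounds therefore hold at $t=1$ for open sets, and then for all Borel sets by outer regularity of $P_0$.

It remains to prove that $\mathcal I_n=O(1)$, and that $\mathcal I_n\le1+o(1)$ when $\gamma=0$. Fix $v\in\mathcal T$ and put $\zeta=\|B^\top F'\|_F$. For $v'\in\mathcal T$, (8) gives $\|N\|\le C\zeta^2$. Moreover, $\zeta^2$ is a quadratic form in $v'$ of rank at most $6J$ and norm at most $C/p$. We divide the expectation into three regions, using small constants $\eta$ and $\eta_0$.

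**Region 1: $\zeta\le\eta$.** Here $\operatorname{tr}h(N)\le C\eta^2\zeta^2$. The matrices $\Xi,\Xi'$ converge uniformly on $\mathcal T$, and $\|F^\top F'\|\le C\zeta$. Thus

$$
\operatorname{tr}(MM')=p^{-1}v'^\top K_vv'+o(1)\zeta^2,\qquad (K_v)_{ij}=p^{-1}v_iv_jk_a(s_i,s_j)^2.
$$

The nonzero eigenvalues of $K_v$ are those of $\Gamma\,p^{-1}\sum_iv_i^2g(s_i)g(s_i)^\top$. So $K_v$ has rank at most three and norm $\kappa_a+o(1)$.

It follows that $m\mathcal H\le v'^\top Av'$ for a positive semidefinite matrix $A$, depending on $v$, with

$$
\operatorname{rank}A\le3+6J,\qquad \|A\|\le\gamma\kappa_a+C\gamma\eta^2+o(1).
$$

Choose $\eta$ so that $\gamma\kappa_a+C\gamma\eta^2<1$. The Gaussian integral is at most $\{1-(1+o(1))\|A\|\}^{-(3+6J)/2}$. This is bounded, and it tends to one if $\gamma=0$.

**Region 2: $\lambda_{\min}(I+N)<\eta_0$.** If $a>0$, this region is empty for small $\eta_0$. If $a=0$, then $\gamma<1$ by (3). Put $\omega=1-\|B^\top e'\|^2$. By (9), $N$ has at most one negative eigenvalue, and $\lambda_{\min}(I+N)\ge\omega$. In this region, therefore, $\omega<\eta_0$ and $\mathcal H\le C-\log\omega$.

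The vector $e'$ is the direction of a well-conditioned Gaussian vector. Its density relative to the uniform law on the sphere is thus at most $C^p$. Under the uniform law, $\omega\sim{\rm Beta}((p-d)/2,d/2)$. For large $n$, the contribution is at most

$$
C^p\eta_0^{(p-d-m)/2}.
$$

This tends to zero for a small enough $\eta_0$, chosen independently of $J$.

**Region 3: $\zeta>\eta$ and $I+N\succeq\eta_0I$.** Let $\rho_l$ be the length of the projection of the $l$th column of $U_{v'}$ onto $\mathcal V_l$, and put

$$
\mathcal L=-\sum_lw_l\log(1-\rho_l^2).
$$

The matrix $U_v^\top U_{v'}$ is diagonal, and its $l$th entry is at most $\rho_l$ in absolute value. The columns of $B^\top U_{v'}$ are orthogonal, with lengths $\rho_l$. So $B^\top U_{v'}\bar MU_{v'}^\top B$ has the same nonzero eigenvalues as $\rho\bar M\rho$.

The function $h$ is Lipschitz on $[-1+\eta_0/2,\infty)$. For large $J$, (10), Weyl's inequality and Lemma 1 therefore give

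$$
\mathcal H\le\operatorname{tr}(\bar M\rho\bar M\rho)+\operatorname{tr}h(\rho\bar M\rho)+CJ^{-1/2}\le\bar\kappa\mathcal L+CJ^{-1/2},
$$

where $C$ may now depend on $\eta_0$. Replacing $\Sigma$ by its block averages in $F'$ also gives

$$
\zeta\le C\Big(\sum_lw_l\rho_l^2\Big)^{1/2}+CJ^{-1/2}.
$$

Hence $\mathcal L\ge c\eta^2$ in this region when $J$ is large.

Choose $\theta>0$ with $\gamma\kappa_a<1-2\theta$. For large $J$ and then large $n$,

$$
m\mathcal H\le p\{(1-\theta)\mathcal L-c\theta\eta^2/2\}.
$$

On $\mathcal T$, the density of $v'$ is at most $e^{o(p)}$ times the standard Gaussian density. Under the latter, the $\rho_l^2$ are independent ${\rm Beta}(d_l/2,(p_l-d_l)/2)$ variables, where $d_l=\dim\mathcal V_l\in\{1,2,3\}$. With $\mathrm B$ denoting the beta function,

$$
\mathbb E\,e^{p(1-\theta)\mathcal L/2}=\prod_l\frac{\mathrm B(d_l/2,(\theta p_l-d_l)/2)}{\mathrm B(d_l/2,(p_l-d_l)/2)}=O(1).
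$$

The contribution of this region is exponentially small. This proves the bounds on $\mathcal I_n$, and with them the result for one direction.

#### B.3 Proof of Proposition 2 for general $q$

Let $X^{(k)}$ be the design (4) built from the first $k$ rows of $T$, so that $X^{(0)}=E_0$ and $X^{(q)}=X^*$. Condition on the first $k-1$ rows. Let $B_\perp$ be an orthonormal basis of their orthogonal complement.

For both $X^{(k-1)}$ and $X^{(k)}$, the coordinates along those $k-1$ rows are independent $N(0,a)$ variables, independent of the other coordinates. The matrix $X^{(k-1)}B_\perp$ is an unconfounded design with covariance $\Sigma'=B_\perp^\top\Sigma B_\perp$. The matrix $X^{(k)}B_\perp$ follows the model of Section B.2, with

$$
v=B_\perp^\top T_k^\top/r_k\sim N(0,I+r_k^{-2}\Sigma').
$$

By interlacing, $\Sigma'$ satisfies Assumption 1 with the same $\mu$, along every sequence of conditioning values. The conclusions of Section B.2 hold along every such sequence. They therefore hold uniformly, since otherwise one could select a violating subsequence.

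Averaging shows that the law of $X^{(k)}$ is contiguous to that of $X^{(k-1)}$, with total variation distance $o(1)$ if $\gamma=0$. Apply this for $k=1,\dots,q$. ∎

### C Proof of Proposition 3

**Mean.** Given $T$, the whitened rows of $X^*$ are independent $N(0,I+\Delta)$, where

$$
\Delta_{ij}=\frac{V_{i,\cdot}\{V^\top\Sigma V+(a-s_i-s_j)I\}V_{j,\cdot}^\top}{\sqrt{s_is_j}}.
$$

This expression does not depend on the choice of orthonormal basis $V$ of the row space of $T$.

The columns $y_j$ of $\mathsf R^{-1}T$ are independent $N(0,I_q+s_j\mathsf R^{-2})$. Since $n\asymp p$,

$$
\frac1p\sum_jy_jy_j^\top=I+O_P(p^{-1/2}),\qquad \frac1p\sum_js_jy_jy_j^\top=\frac{\operatorname{tr}\Sigma}pI+O_P(p^{-1/2}).
$$

Also $\max_j\|y_j\|^2=O_P(\log p)$. It follows that

$$
\max_{i,j}|\Delta_{ij}-p^{-1}k_{ij}y_i^\top y_j|=O_P(p^{-3/2}\log p),
$$

and hence

$$
\mathbb E(\mathcal C_\ell\mid T)=p^{-\ell}\sum_{j\ \rm distinct}\prod_uk_{j_uj_{u+1}}^2\,y_{j_u}^\top y_{j_{u+1}}+o_P(1).
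$$

Each product of inner products has mean $q+O(1/n)$ and bounded variance. Terms with disjoint indices are independent. The normalized sum thus has mean $qt_\ell+o(1)$ and variance $O(1/p)$. For $E_0$, we have $\Delta=0$ and the mean is zero.

**Variance.** When $\Delta=0$, two summands of $\mathcal C_\ell$ are correlated only if they use the same entries of $G$. Each cycle has $2\ell$ labellings, so the variance is

$$
\frac{2\ell}{(m)_\ell}\sum_{j\ \rm distinct}\prod_uk_{j_uj_{u+1}}^2\longrightarrow2\ell\gamma^{-\ell}t_\ell.
$$

We show that this changes by $o(1)$ whenever $\max|\Delta_{ij}|\le p^{-1}\log^2p$, which holds with probability tending to one. Write $\tilde O$ for bounds up to powers of $\log p$.

Expand $\mathcal C_\ell^2$ over pairs of cycles, and let $r$ be the number of rows they share. The pairs with $r=0$ contribute $1+O(1/m)$ times the squared mean, and that mean is $\tilde O(1)$.

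For $r\ge1$, there are $O(m^{2\ell-r})$ choices of rows. By Isserlis' formula, each expectation is a bounded sum of products of $2\ell$ factors, each of the form $\mathbf 1_{j=j'}$ or $\Delta_{jj'}$. These factors link the $2\ell$ column positions into closed loops, of two kinds.

- A loop with $z\ge1$ factors $\Delta$ has at most $z$ free column labels. Its absolute sum over labels is $\tilde O(1)$.
- A loop with no factor $\Delta$ has all labels equal, and contributes $O(p)$. Labels within a cycle are distinct, so such a loop contains exactly one position from each cycle. Both rows adjacent to that position must be shared.

If $1\le r<\ell$, there are at most $r-1$ loops of the second kind. After normalization, the contribution is $\tilde O(m^{-r}p^{r-1})=o(1)$.

If $r=\ell$, every term containing a factor $\Delta$ has at most $\ell-1$ such loops, and these terms again contribute $o(1)$. The terms without $\Delta$ give exactly the variance computed above. ∎

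### D Proofs of the Theorems and Corollaries

**Proof of Theorem 1.** Suppose $\gamma\kappa_a<1$. By Proposition 2, the law of $(X^*,X^*\beta+\xi_0)$ is contiguous to $\mathbb Q_n$. For every event $A$ and every $L>0$, the Cauchy–Schwarz inequality for a Gaussian shift gives

$$
\mathbb P\{(X^*,X^*\beta+b+\xi_0)\in A\}\le\mathbb P(\|b\|>L\sigma)+e^{L^2/2}\,\mathbb P\{(X^*,X^*\beta+\xi_0)\in A\}^{1/2}.
$$

The ratio $\|b\|/\sigma$ is tight, and $\mathbb Q_n$ is invariant under left rotations. Proposition 1 now proves part 1.

If $\gamma=0$, then $\|b\|/\sigma\to0$ in probability, so the shift costs $o(1)$ in total variation. Propositions 1 and 2 then give the first assertion of part 3.

For the lower bounds it suffices to compare $X^*$ with $E_0$, since the law of $X^*$ is also invariant under left rotations. By Proposition 3 and Chebyshev's inequality, the test $\mathcal C_\ell>qt_\ell/2$ has total error probability at most

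$$
\frac{16\ell}{q^2\gamma^\ell t_\ell}+o(1)\le16\ell(\gamma\kappa_a)^{-\ell}+o(1).
$$

When $\gamma\kappa_a>1$, this is arbitrarily small for large $\ell$. Part 2 follows.

Finally, let $\gamma\kappa_a>0$. Condition $T$ on an event of probability $1-o(1)$ on which the limits in Proposition 3 hold uniformly for $\ell=4$. Under the two designs, $\mathcal C_4$ then has bounded second moments, and its means differ by $qt_4+o(1)$, where $t_4>0$. For any two laws $P,Q$,

$$
|\mathbb E_P\mathcal C_4-\mathbb E_Q\mathcal C_4|^2\le2\,{\rm TV}(P,Q)\,(\mathbb E_P\mathcal C_4^2+\mathbb E_Q\mathcal C_4^2).
$$

This completes part 3. ∎

**Proof of Theorem 2.** Draw $\Sigma$ with the prescribed eigenvalues and Haar distributed eigenvectors, independently of $H$ and $\Psi$. Given $(\Sigma,\Psi)$, the law of the data depends only on $\Sigma_X=\Psi^\top\Psi+\Sigma$.

Let $\Pi_X$ project onto the top $q$ eigenvectors of $\Sigma_X$, with $\Pi_X=0$ if that space is not unique. Put $S=I-2\Pi_X$ and $\Sigma'=S\Sigma S$.

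The pairs $(\Sigma,\Sigma_X)$ and $(\Sigma',\Sigma_X)$ have the same law. To see this, note that both laws are invariant under conjugation by an independent Haar matrix $O$. Since $S\Sigma_XS=\Sigma_X$, conjugating the second pair by $O$ is the same as conjugating the first by $OS$. Given the first pair, $OS$ is again Haar.

Let $\tilde X$ be the output of the map, and put $\hat\Sigma=\tilde X^\top\tilde X/m$. It follows that $\|\hat\Sigma-\Sigma\|$ and $\|\hat\Sigma-\Sigma'\|$ have the same law.

The nonzero eigenvalues of $\Psi^\top\Psi$ are of order $p$, while $\|\Sigma\|\le C_0$. So $\|\Pi_X-\Pi_\Psi\|=o_P(1)$, where $\Pi_\Psi$ projects onto the row space of $\Psi$. For the normalized first row $u$ of $\Psi$, the law of large numbers gives $\|(I-\Pi_\Psi)\Sigma u\|^2\to\nu^2$ in probability. Hence

$$
\|\Sigma-\Sigma'\|=2\|(I-\Pi_X)\Sigma\Pi_X\|\ge2\nu-o_P(1).
$$

Choose $r$ with $3C_0\gamma^{-1/2}<r<\nu$. The events $\|\hat\Sigma-\Sigma\|\le r$ and $\|\hat\Sigma-\Sigma'\|\le r$ are equally likely, and their intersection has probability $o(1)$. Thus

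$$
\mathbb P(\|\hat\Sigma-\Sigma\|>r)\ge\tfrac12-o(1).
$$

The same bound must hold for some deterministic sequence $\Sigma$.

On the other hand, for $m\ge p$, the singular values of a standard Gaussian $m\times p$ matrix lie within $\sqrt p+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). The hypothesis implies $\gamma>1$, so

$$
\|E_0^\top E_0/m-\Sigma\|\le C_0(2\gamma^{-1/2}+\gamma^{-1})+o_P(1)\le3C_0\gamma^{-1/2}+o_P(1).
$$

The event above is therefore negligible for $E_0$, and contiguity fails. ∎

**Proof of Corollary 1.** Apply part 1 of Theorem 1 to the events $\{{\rm FDP}>\alpha+\epsilon\}$, and to the events that the relevant quantity deviates from its limit by more than $\epsilon$. The FDR bound follows because ${\rm FDP}\le1$. ∎

**Proof of Corollary 2.** We use two results of Candès et al. (2018), both valid under $\mathbb Q_n$. The knockoff+ filter has FDR at most $\alpha$. Also, given the absolute values of the knockoff statistics, the signs of the nonzero null statistics are independent fair signs.

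The first result and part 3 of Theorem 1 prove the claim for $\gamma=0$.

For the other claim we use the standard sign argument; compare Katsevich and Ramdas (2020). Order the nonzero null statistics by decreasing absolute value. Let $V^+(k)$ and $V^-(k)$ count the positive and negative signs among the first $k$. Let $\hat k$ be the number whose absolute value reaches the selection threshold.

If $R>0$, the knockoff+ rule gives $1+V^-(\hat k)\le\alpha R$, while ${\rm FDP}=V^+(\hat k)/R$. The event in the corollary therefore implies that

$$
V^+(k)>(1+\epsilon/\alpha)\{1+V^-(k)\}\quad\text{for some }k\ge\alpha R_n.
$$

By the strong law of large numbers for fair signs, this has probability $o(1)$ under $\mathbb Q_n$. Part 1 of Theorem 1 transfers the conclusion to $\mathbb P_n$. ∎
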